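# A Criterion for Continuous Stability of Solutions to Smooth Constraint Systems at Abnormal Points

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the constraint $F(x)\in C$, where $F$ is a $C^1$ mapping from a Banach space to $\mathbb R^k$ and $C$ is closed and convex. The derivatives of $F$ near a feasible point $x_0$ are assumed to form a relatively compact set, which is automatic in finite dimensions. We prove that every $C^1$ perturbation has a continuous implicit function through $x_0$ if and only if a path of feasible points satisfying the Robinson condition converges to $x_0$. It is enough to test affine perturbations. In finite dimensions there are three consequences. We obtain a criterion for continuous stability of a strict solution to an extremal problem. For analytic equations, the criterion is equivalent to the existence of a $\lambda$-truncation regular in a direction, after a polynomial substitution with one extra variable. For $C^2$ equations, 2-regularity in a direction is necessary, as well as sufficient, for the affinely perturbed equation to have a continuous solution with a square-root estimate.

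*Keywords*: implicit function theorem, abnormal point, solution stability, $\lambda$-truncation, 2-regularity

## 1. INTRODUCTION

When the data of an extremal problem vary, one would like to correct its solution continuously while keeping the constraints satisfied. This is the task of the implicit function theorem. The classical hypothesis is surjectivity of the derivative or, for constraints of general type, the Robinson condition [1–3]. Points at which this hypothesis fails are called abnormal, and the problem is to find what should replace it there.

Many sufficient conditions are known. Inverse and implicit function theorems under 2-regularity in a direction can be found in [4–6]. The method of $\lambda$-truncations [7] covers degeneracies of higher order. It has been applied to implicit functions [8], to continuous perturbations of equations [9], and to stability of solutions to extremal problems [10]; the last paper is our starting point. Further results of higher order are given in [11–13]. The typical hypothesis is that some polynomial model of the mapping has a regular zero.

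Solvability alone does not require regular zeros, as the equation $x^3=\sigma$ shows. We prove that they become necessary when the solution has to be continuous and the linear terms are also allowed to vary. For square systems the obstruction can be seen in the sign of the Jacobian. With more unknowns than equations there is no such sign, and the solution is free to move along the solution set. To our knowledge, no converse theorem was available in this case.

We consider the problem
$$f(x,\sigma)\to\min,\qquad F(x,\sigma)\in C,\qquad x\in B_R(x_0),\tag{1}$$
with a parameter $\sigma$, a closed convex set $C\subset\mathbb R^k$, and constraints of class $C^1$ in $x$. In infinite dimensions we impose the compactness assumption (2) below. Section 3 contains the main step: a continuous solution of the affinely perturbed constraints forces the unperturbed constraints to have regular points (Lemma 2). The proof combines a fixed point argument with a theorem of Rattray [14]. In Section 4 we obtain a necessary and sufficient condition for all $C^1$ perturbations to have continuous implicit functions (Theorem 1) and apply it to finite-dimensional problems (1) (Theorem 2). The property characterized there, continuous stability, is stronger than stability in the sense of [10].

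Section 5 deals with finite-dimensional equations. For analytic mappings, regular $\lambda$-truncations detect every point that satisfies the criterion, provided a polynomial substitution is allowed (Theorem 3). For $C^2$ mappings, we prove a converse of the square-root implicit function theorem (Theorem 4).

## 2. PRELIMINARIES

Let $X$ be a real Banach space and let $B=B_R(x_0)\subset X$ be the closed ball of radius $R>0$ centered at $x_0$. Let $F$ be a continuously Fréchet differentiable mapping from a neighborhood of $B$ to the Euclidean space $\mathbb R^k$. Let $C\subset\mathbb R^k$ be closed and convex, with $F(x_0)\in C$. A point $y\in B$ is *feasible* if $F(y)\in C$. Our standing assumption is that
$$\{F'(x):x\in B\}\ \text{ is relatively compact in }\mathcal L(X,\mathbb R^k).\tag{2}$$
It always holds if $X$ is finite-dimensional, and it implies that $F$ is bounded on $B$. Put $\|G\|_1=\sup_{x\in B}(|G(x)|+\|G'(x)\|)$.

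**Definition 1.** Let $\Sigma$ be a topological space and $\sigma_0\in\Sigma$. A family of $C^1$ mappings $F(\cdot,\sigma)$, $\sigma\in\Sigma$, is a *perturbation* of $F$ if $F(\cdot,\sigma_0)=F$ and the difference $F(\cdot,\sigma)-F$ has finite norm $\|\cdot\|_1$ and is continuous in $\sigma$ in this norm. A *continuous implicit function* is a continuous mapping $\varphi$ from a neighborhood of $\sigma_0$ to $B$ such that $\varphi(\sigma_0)=x_0$ and $F(\varphi(\sigma),\sigma)\in C$.

For finite-dimensional $X$, the requirement on a perturbation is the classical one: $F$ and $F'_x$ are jointly continuous in $(x,\sigma)$. The *affine perturbation* is
$$F(x)+A(x-x_0)+b\in C,\qquad \sigma=(A,b)\in\mathcal L(X,\mathbb R^k)\times\mathbb R^k,\quad\sigma_0=(0,0).\tag{3}$$

**Definition 2.** A feasible point $y$ is *regular* if it satisfies the Robinson condition
$$0\in\operatorname{int}\big(F(y)+\operatorname{im}F'(y)-C\big).\tag{4}$$
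The point $x_0$ is *accessible* if there is a continuous path $\gamma:[0,1]\to B$ such that $\gamma(0)=x_0$ and $\gamma(t)$ is regular for every $t>0$.

For $C=\{0\}$, the regular points are the regular zeros of $F$, that is, the zeros at which $F'$ is surjective.

Fix a point $c_*$ in the relative interior $\operatorname{ri}C$. Let $N$ be the orthogonal complement of $\operatorname{aff}C-c_*$, let $m=\dim N$, let $\pi$ be the orthogonal projection onto $N$, and let $S$ be the unit sphere of $N$. Put
$$M=\{y\in\operatorname{int}B:\ F(y)\in\operatorname{ri}C,\ \ \operatorname{im}\pi F'(y)=N\}.$$
All points of $M$ are regular. Near each of its points, $M$ is the zero set of the submersion $\pi(F-c_*)$, so $M$ is locally path-connected.

From now on we translate the origin so that $x_0=0$.

## 3. REGULAR POINTS OF A CONTINUOUSLY SOLVABLE SYSTEM

We begin with a topological lemma. When $K$ is a single point, it is Rattray's theorem [14] in the form of [15, Theorem 1]. We use the parity argument given in [15, 16] and add a fixed point equation to it.

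**Lemma 1.** *Let $m\geqslant1$, let $\mathcal O$ be the set of ordered orthonormal bases $W=(w_1,\dots,w_m)$ of $N$, and let $K$ be a non-empty compact convex subset of a normed space. Let $\chi:K\times S\times S\to\mathbb R$ and $\Phi:K\times\mathcal O\to K$ be continuous. Suppose that*
$$\chi(\xi,w,w')=\chi(\xi,w',w)=-\chi(\xi,-w,w')$$
*and that $\Phi$ is invariant under permutations and sign changes of the basis vectors. Then there are $\xi\in K$ and $W\in\mathcal O$ such that*
$$\Phi(\xi,W)=\xi,\qquad\chi(\xi,w_i,w_j)=0\quad\forall i\ne j.$$

**Proof of Lemma 1.** Suppose first that $K\subset\mathbb R^d$. Using the metric projection onto $K$, extend $\chi$ and $\Phi$ to all $\xi\in\mathbb R^d$. Identify $N$ with $\mathbb R^m$ and $\mathcal O$ with the orthogonal group. Let $\mathcal V$ be the space of symmetric $m\times m$ matrices with zero diagonal, so that $\dim\mathcal V=\dim\mathcal O$. The group $\mathcal G$ of signed permutation matrices $U$ acts freely on $\mathcal O$ by $W\mapsto WU$, and it acts on $\mathcal V$ by $\Gamma\mapsto U^{\top}\Gamma U$.

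Put $\Lambda=\operatorname{diag}(1,\dots,m)$. Let $\Gamma_0(W),\Gamma_1(\xi,W)\in\mathcal V$ have the off-diagonal entries $\langle\Lambda w_i,w_j\rangle$ and $\chi(\xi,w_i,w_j)$, respectively. Fix $\xi_*\in K$. The mappings
$$\big(\xi-\xi_*,\ \Gamma_0(W)\big),\qquad\big(\xi-\Phi(\xi,W),\ \Gamma_1(\xi,W)\big)$$
are equivariant. They are therefore sections of a vector bundle over $\mathbb R^d\times(\mathcal O/\mathcal G)$ whose rank equals the dimension of the base. Along the linear homotopy between them, all zeros lie in the compact set $K\times(\mathcal O/\mathcal G)$.

The first section has exactly one zero, because an orthonormal eigenbasis of $\Lambda$ is unique up to the action of $\mathcal G$. This zero is nondegenerate: the derivative of $\Gamma_0$ at the identity sends a skew-symmetric matrix $(a_{ij})$ to $((i-j)a_{ij})$. By homotopy invariance of the intersection number modulo 2 [17, Chapter 5], the second section also has a zero, as required.

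In the general case, for each $\eta>0$ take a Schauder projection. This is a continuous mapping $\kappa$ from $K$ into the convex hull $K_\eta$ of finitely many points of $K$, with $\|\kappa(\xi)-\xi\|\leqslant\eta$. Apply the finite-dimensional case to $K_\eta$ and $\kappa\circ\Phi$, and let $\eta\to0$, using compactness of $K\times\mathcal O$. This proves Lemma 1.

Next we introduce a measure of regularity. There are a constant $c_0>0$ and a convex compact set $D=-D$ in the unit ball of $X^*$ such that the seminorm $p(v)=\max_{\ell\in D}\ell(v)$ satisfies
$$|Lv|\leqslant c_0\|L\|^{1/2}p(v)\quad\text{whenever } L=F'(x)\text{ or }L=F'(x)-F'(y),\quad x,y\in B.\tag{5}$$
Indeed, by (2), the functionals $z=L^*w$ with such $L$ and $|w|\leqslant1$ form a relatively compact set. So do the functionals $z/\|z\|^{1/2}$, where $0$ is sent to $0$. Their closed convex hull is compact by the Mazur theorem, and dividing it by a large $c_0$ gives $D$. For Euclidean $X=\mathbb R^n$ one can simply take the unit ball as $D$.

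If $m\geqslant1$, put
$$\rho(y)=\min_{w\in S}\ \sup_{p(v)\leqslant1}\langle w,F'(y)v\rangle .$$
By (5), this function is finite and continuous on $B$. If $m=0$, put $\rho\equiv+\infty$. In both cases $\rho(y)>0$ implies $\operatorname{im}\pi F'(y)=N$.

Let $0<r\leqslant R$, $\varepsilon_0>0$, and $\mu>\varepsilon_0r$. Suppose that (3) has a continuous solution
$$\varphi:\{(A,b):\|A\|\leqslant\varepsilon_0,\ |b|\leqslant\mu\}\to B_r(0).\tag{6}$$
Choose $\theta>0$ so small that
$$\delta_0:=\mu-\varepsilon_0\big(r+\theta\sup\nolimits_B|F-c_*|\big)>0.$$
Let $\mathcal E$ be the set of all $E\in\mathcal L(X,\mathbb R^k)$ such that $E^*w\in D$ for $|w|\leqslant1$. This set is convex and compact, and its elements satisfy $|Ev|\leqslant p(v)\leqslant\|v\|$. Define
$$b(y,E,\varepsilon)=\varepsilon Ey+\theta\varepsilon\,(F(y)-c_*).$$
Let $\Omega$ consist of all $(y,\varepsilon)\in B_r(0)\times(0,\varepsilon_0]$ such that
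$$\rho(y)\geqslant\frac{\varepsilon}{2k},\qquad y=\varphi\big(-\varepsilon E,\ b(y,E,\varepsilon)\big)\ \text{ for some }E\in\mathcal E.\tag{7}$$

**Lemma 2.** *Assume (2), and let (3) have a continuous solution (6). Then the following assertions hold.*

1) *If $(y,\varepsilon)\in\Omega$, then $F(y)\in\operatorname{ri}C$ and $\operatorname{im}\pi F'(y)=N$.*

2) *For every closed interval $J\subset(0,\varepsilon_0]$, possibly a single point, the set $\Omega_J=\{(y,\varepsilon)\in\Omega:\varepsilon\in J\}$ is compact. For every continuous $g:B_r(0)\times J\to J$, it contains a point with $g(y,\varepsilon)=\varepsilon$.*

The idea is easiest to state for $C=\{0\}$. We look for a perturbation that vanishes at the solution $y$ selected by $\varphi$, so that $F(y)=0$. We also arrange that its linear part acts against the displacements of the solution caused by changing $b$ in $m$ orthogonal directions. The derivative $F'(y)$ must overcome this action, and so it is surjective.

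**Proof of Lemma 2.** Substituting (7) into (3) gives $F(y)+\theta\varepsilon(F(y)-c_*)\in C$. Thus $F(y)$ is a convex combination of a point of $C$ and $c_*$, with positive weight at $c_*$. Hence $F(y)\in\operatorname{ri}C$. Since $\rho(y)>0$, assertion 1 follows.

Let $Y$ be the closed convex hull of the points $\varphi(-\varepsilon E,b)$ with $0\leqslant\varepsilon\leqslant\varepsilon_0$, $E\in\mathcal E$, and $|b|\leqslant\mu$. It is a compact subset of $B_r(0)$. Put $K=Y\times\mathcal E\times J$. The set $\Omega_J$ is the projection of a closed subset of $K$, so it is compact. For $\xi=(y,E,\varepsilon)\in K$ and $z\in N$ with $|z|\leqslant\delta_0$, put
$$x(\xi,z)=\varphi(-\varepsilon E,\ b(\xi)-z)\in Y.$$
If $m=0$, it suffices to apply the Schauder theorem to $\xi\mapsto(x(\xi,0),0,g(y,\varepsilon))$. Let $m\geqslant1$.

Fix $\delta\in(0,\delta_0]$. For $w\in S$, write
$$x_\pm=x(\xi,\pm\delta w),\qquad L(\xi,w)=\int_0^1F'\big(x_-+s(x_+-x_-)\big)\,ds.$$
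The projection $\pi$ is constant on $C$. Applying it to the inclusions (3) for $x_+$ and $x_-$ and subtracting, we get
$$\pi\big(L(\xi,w)-\varepsilon E\big)(x_+-x_-)=2\delta w.\tag{8}$$
If $p(x_+-x_-)$ were zero, the left-hand side would vanish by (5) and the definition of $\mathcal E$. Therefore
$$v(\xi,w)=\frac{x_+-x_-}{p(x_+-x_-)}$$
is well defined, continuous, and odd in $w$.

For each $(\xi,w)$, some functional in $D$ equals $1$ at $v(\xi,w)$, and it exceeds $1/2$ at nearby values of $v$. A partition of unity gives a continuous mapping $\ell:K\times S\to D$ with
$$\langle\ell(\xi,w),v(\xi,w)\rangle\geqslant1/2.$$
Replacing $\ell(\xi,w)$ by $(\ell(\xi,w)-\ell(\xi,-w))/2$ preserves these properties and makes $\ell$ odd in $w$.

We apply Lemma 1 to
$$\chi(\xi,w,w')=\langle\ell(\xi,w),v(\xi,w')\rangle+\langle\ell(\xi,w'),v(\xi,w)\rangle,$$
$$\Phi(\xi,W)=\Big(x(\xi,0),\ \ \frac1{\sqrt m}\sum_{j=1}^m w_j\otimes\ell(\xi,w_j),\ \ g(y,\varepsilon)\Big),$$
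where $(w\otimes\ell)v=\ell(v)w$. The second component of $\Phi$ belongs to $\mathcal E$ because $\sum_j|\langle w,w_j\rangle|\leqslant\sqrt m$ for $|w|\leqslant1$. It has the required invariance because $\ell$ is odd. We obtain a point $\xi=(y,E,\varepsilon)$ and a basis $W$. Denoting the values of $v,\ell,L$ at $(\xi,w_j)$ by $v_j,\ell_j,L_j$, we have
$$y=x(\xi,0),\quad\varepsilon=g(y,\varepsilon),\quad E=\frac1{\sqrt m}\sum_jw_j\otimes\ell_j,\quad\ell_i(v_j)+\ell_j(v_i)=0\ \ (i\ne j).\tag{9}$$

The mapping $x(\cdot,\cdot)$ is uniformly continuous, and so is $F'$ on $Y$. Since $y=x(\xi,0)$ and $p(v_j)=1$, estimate (5) yields
$$|(L_j-F'(y))v_j|\leqslant\eta(\delta),$$
where $\eta(\delta)\to0$ as $\delta\to0$ and $\eta$ does not depend on $\xi$ or $W$. By (8), $\pi(L_j-\varepsilon E)v_j=c_jw_j$ with $c_j>0$.

Take any $w=\sum_ja_jw_j\in S$ and put $u=\sum_ja_jv_j$. Then $p(u)\leqslant\sqrt m$ and
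$$\langle w,F'(y)u\rangle\geqslant\sum_jc_ja_j^2+\varepsilon\langle w,Eu\rangle-\sqrt m\,\eta(\delta).\tag{10}$$
By (9), the mixed terms in $\langle w,Eu\rangle$ cancel:
$$\langle w,Eu\rangle=\frac1{\sqrt m}\sum_{i,j}a_ia_j\ell_i(v_j)=\frac1{\sqrt m}\sum_ja_j^2\ell_j(v_j)\geqslant\frac1{2\sqrt m}.$$
Consequently, $\rho(y)\geqslant\varepsilon/(2m)-\eta(\delta)$.

Let $\delta\to0$ and take a limit point of the resulting points $\xi\in K$. The first two equalities in (9) persist, and $\rho(y)\geqslant\varepsilon/(2m)\geqslant\varepsilon/(2k)$. Thus $(y,\varepsilon)\in\Omega_J$ and $g(y,\varepsilon)=\varepsilon$. This proves Lemma 2.

In the Euclidean case the same argument gives the best constant.

**Proposition 1.** *Let $X=\mathbb R^n$ be Euclidean, $C=\{0\}$, $0<r\leqslant R$, and $\mu>\varepsilon r>0$. Suppose that the equation $F(x)+Ax+b=0$ has a solution in $B_r(0)$ depending continuously on $(A,b)$ for $\|A\|\leqslant\varepsilon$, $|b|\leqslant\mu$. Then there is $y\in B_r(0)$ such that*
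$$F(y)=0,\qquad|F'(y)^{\top}w|\geqslant\varepsilon|w|\quad\forall w\in\mathbb R^k.$$

**Proof of Proposition 1.** In the proof of Lemma 2, take $\varepsilon_0=\varepsilon$, $J=\{\varepsilon\}$, the unit ball as $D$, and $\ell=v$. In the definition of $\Phi$, replace the factor $1/\sqrt m$ by $1/\max\{1,\|\sum_jw_j\otimes v(\xi,w_j)\|\}$. At the point supplied by Lemma 1, the vectors $v_j$ are orthonormal, so this factor equals $1$. In (10) we now have $|u|=1$ and $\langle w,Eu\rangle=1$. Passing to the limit gives $\rho(y)\geqslant\varepsilon$. This proves Proposition 1.

The function $F(x)=\varepsilon x+x^3$, with $r^2>\varepsilon$ and $\mu=r^3$, shows that the bound cannot be increased.

## 4. CONTINUOUS STABILITY OF THE SOLUTION

We first join the regular points found above into a path. The function $g$ in Lemma 2 serves this purpose, in the manner of Browder's continuation theorem [18].

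**Lemma 3.** *Assume (2). If the affine perturbation (3) has a continuous implicit function, then $x_0$ is accessible.*

**Proof of Lemma 3.** Fix $r\in(0,R)$. Choose $\mu$, and then $\varepsilon_0<\mu/r$, so small that the implicit function restricts to a solution (6). Put $M_i=\{y\in M:\|y\|<1/i\}$. Since $\varphi(0,0)=0$, assertion 1 of Lemma 2 and (7) give numbers $\varepsilon_0\geqslant\varepsilon_1>\varepsilon_2>\dots>0$ such that
$$(y,\varepsilon)\in\Omega,\quad\varepsilon\leqslant\varepsilon_i\quad\Rightarrow\quad y\in M_i.$$
The components of $M_i$ are open in $M_i$ and path-connected. Only finitely many of them meet the compact set $Y_i=\{y:(y,\varepsilon_i)\in\Omega\}$.

Call $y\in M_i$ *$i$-marked* if, for every $j\leqslant i$, the component of $M_j$ containing $y$ meets $Y_j$. This property is locally constant on $M_i$. Every point of $Y_1$ is $1$-marked, and a point of $Y_{i+1}$ is $i$-marked exactly when it is $(i+1)$-marked.

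Suppose that for some $l\geqslant2$ there are no $l$-marked points. Put $J=[\varepsilon_l,\varepsilon_1]$. For $(y,\varepsilon)\in\Omega_J$ with $\varepsilon_{i+1}\leqslant\varepsilon\leqslant\varepsilon_i$, $1\leqslant i<l$, define
$$g(y,\varepsilon)=\begin{cases}\varepsilon_l&\text{if $y$ is $i$-marked},\\ \varepsilon_1&\text{otherwise}.\end{cases}$$
By the preceding observations, $g$ is well defined and continuous. The Tietze theorem extends it to a mapping $B_r(0)\times J\to J$. By Lemma 2, there is $(y,\varepsilon)\in\Omega_J$ with $g(y,\varepsilon)=\varepsilon$, so $\varepsilon$ is $\varepsilon_1$ or $\varepsilon_l$. In the first case, $y\in Y_1$ is not $1$-marked. In the second case, $y\in Y_l$ is $(l-1)$-marked and hence $l$-marked. Both are impossible.

Thus there are arbitrarily long chains $V_1\supset\dots\supset V_l$ in which $V_i$ is a component of $M_i$ meeting $Y_i$. There are finitely many choices for each $V_i$, so the König lemma gives an infinite chain. Choose $y_i\in V_i$. On $[1/(i+1),1/i]$, let $\gamma$ join $y_{i+1}$ to $y_i$ within $V_i$, and put $\gamma(0)=0$. This path has the properties required in Definition 2. This proves Lemma 3.

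The opposite implication follows by applying the usual contraction argument along the path.

**Lemma 4.** *If $x_0$ is accessible, then every perturbation of $F$ has a continuous implicit function. Assumption (2) is not needed here.*

**Proof of Lemma 4.** After shortening $\gamma$, we may assume that it lies in $\operatorname{int}B$.

Let $y$ be regular. Applying $\pi$ to (4) shows that $\pi F'(y)$ maps onto $N$. Also by (4), for small $a>0$ there are $d'\in X$ and $c\in C$ with $a(c_*-F(y))=F(y)+F'(y)d'-c$. For $d=d'/(1+a)$ this gives
$$F(y)+F'(y)d=\frac{c+ac_*}{1+a}\in\operatorname{ri}C.$$

Put $L(t)=\pi F'(\gamma(t))$. There are continuous families $T(t)\in\mathcal L(N,X)$ and $d(t)\in X$, $0<t\leqslant1$, such that
$$L(t)T(t)=I,\qquad e(t):=F(\gamma(t))+F'(\gamma(t))d(t)\in\operatorname{ri}C.\tag{11}$$
Indeed, if $T_0,d_0$ satisfy (11) at $t_0$, then $T(t)=T_0(L(t)T_0)^{-1}$ and $d(t)=d_0-T(t)L(t)d_0$ satisfy it near $t_0$. Both conditions are preserved by convex combinations, so a partition of unity applies. Note that (11) implies $L(t)d(t)=0$.

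Let $s=s(\sigma)=\|F(\cdot,\sigma)-F\|_1^{1/2}$. For small $s>0$ and $z$ in the unit ball of $N$, put
$$x=\gamma(t)+s\big(d(t)+T(t)z\big),\qquad H(z)=z-s^{-1}\pi\big(F(x,\sigma)-c_*\big).$$
Fix $\tau\in(0,1]$. The following limits, as $s\to0$, are uniform in $t\in[\tau,1]$ and $|z|\leqslant1$. We have
$$F(x,\sigma)=(1-s)F(\gamma(t))+s\big(e(t)+F'(\gamma(t))T(t)z+o(1)\big)\tag{12}$$
and $F'_x(x,\sigma)\to F'(\gamma(t))$. Hence $H\to0$ and $H'\to0$. For small $s$, the mapping $H$ is therefore a $1/2$-contraction of the unit ball into itself. Its unique fixed point is continuous in $(t,\sigma)$ and tends to zero.

Denote the corresponding point $x$ by $x(t,\sigma)$. At this point $F(x,\sigma)\in\operatorname{aff}C$, so the last bracket in (12) also belongs to $\operatorname{aff}C$. That bracket equals $e(t)+o(1)$, and $e([\tau,1])$ is a compact subset of $\operatorname{ri}C$. Thus, for small $s$, the bracket belongs to $C$, and so does $F(x,\sigma)$.

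Choose $s_1>s_2>\dots\to0$ so that, for $t\geqslant1/(i+1)$ and $0<s(\sigma)\leqslant s_i$, this construction applies, $x(t,\sigma)\in B$, and $\|x(t,\sigma)-\gamma(t)\|\leqslant1/i$. Let $t(s)$ be piecewise linear with $t(s_i)=1/i$. Put $\varphi(\sigma)=x(t(s(\sigma)),\sigma)$ if $0<s(\sigma)<s_1$, and $\varphi(\sigma)=0$ if $s(\sigma)=0$. This function is continuous where $s(\sigma)>0$ and tends to zero as $s(\sigma)\to0$. It is therefore a continuous implicit function. This proves Lemma 4.

**Theorem 1.** *Let $F$ be a $C^1$ mapping satisfying (2), let $C\subset\mathbb R^k$ be closed and convex, and let $F(x_0)\in C$. The following assertions are equivalent:*

(a) *every perturbation of $F$ has a continuous implicit function;*

(b) *the affine perturbation (3) has a continuous implicit function;*

(c) *the point $x_0$ is accessible.*

**Proof of Theorem 1.** Assertion (b) is a special case of (a). Lemma 3 gives (b) $\Rightarrow$ (c), and Lemma 4 gives (c) $\Rightarrow$ (a). This proves Theorem 1.

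We now examine the formulation. First, the linear term cannot be omitted from (b).

*Example 1.* Let $X=\mathbb C^2=\mathbb R^4$, $C=\{0\}\subset\mathbb C$, and $F(z_1,z_2)=z_1^2z_2^3$. The equation $F=\sigma$ has the continuous solution $|\sigma|^{-4/5}(\bar\sigma,\sigma)$, extended by zero at $\sigma=0$. However, $F'$ vanishes at every zero of $F$. By Theorem 1, no continuous implicit function exists once real-linear terms are allowed to vary.

Second, it is not enough that regular points accumulate at $x_0$.

*Example 2.* Let $X=\mathbb R$, $C=\{0\}$, $F(x)=e^{-1/x^2}\sin(1/x)$, and $F(0)=0$. This function is of class $C^\infty$, and its regular zeros accumulate at $0$. Its zero set is countable and $F'(0)=0$, so $0$ is not accessible.

Third, assumption (2) cannot be dropped from the implication (b) $\Rightarrow$ (c).

*Example 3.* Let $X=\ell_2\times\ell_2$, $C=\{0\}$, and $F(x_1,x_2)=(\|x_1\|^2-\|x_2\|^2)^3$. There are no regular zeros. By [19], there is a continuous mapping $e$ from $\ell_2$ to its unit sphere with $e(a)=a/\|a\|$ for $\|a\|\geqslant1$. Write $A=(a_1,a_2)$.

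For $b<0$, put $u=e(a_1/|b|)$ and $\varphi(A,b)=(tu,0)$, where $t$ is the unique positive root of
$$t^6+t\langle a_1,u\rangle=|b|.$$
This root is simple and hence continuous in $(A,b)$. Since $\langle a_1,u\rangle\geqslant-|b|$, we have $t^6\leqslant|b|(1+t)$, so $t\to0$ as $b\to0$, uniformly in $A$. For $b>0$, use $-a_2$ in place of $a_1$ and put $\varphi(A,b)=(0,tu)$. With $\varphi(A,0)=0$, this is a continuous implicit function for (3).

Assumption (2) does hold for control systems that are affine in the control.

*Example 4.* Consider $\dot q=f_0(q)+\sum_{i=1}^lu_if_i(q)$, $q(0)=q_0$, where the $f_i$ are smooth compactly supported vector fields on $\mathbb R^k$. Let $X=L_2([0,1],\mathbb R^l)$ and $F(u)=q(1)$. The derivative $F'(u)$ is represented by the functions $\Theta(1)\Theta(t)^{-1}f_i(q(t))$, where $\Theta$ is the fundamental matrix of the variational equation. For $u$ in a ball, these functions are bounded in $W^{1,2}$ and hence relatively compact in $L_2$. Theorem 1 therefore applies to any closed convex terminal set. If that set is a point, the regular points are the nonsingular controls that reach it.

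We return to problem (1) with $X=\mathbb R^n$ and $f$ continuous on $B\times\Sigma$. Let $x_0$ be a strict solution for $\sigma=\sigma_0$, that is, the unique minimizer. Call a family of feasible points $x(\sigma)$, defined near $\sigma_0$, *asymptotically optimal* if $x(\sigma_0)=x_0$ and the difference between $f(x(\sigma),\sigma)$ and the optimal value of (1) tends to zero as $\sigma\to\sigma_0$. Stability in the sense of [10] requires every such family to converge to $x_0$.

**Definition 3.** The solution $x_0$ is *continuously stable* if every asymptotically optimal family converges to $x_0$ and at least one such family is continuous.

**Theorem 2.** *Let $X=\mathbb R^n$, let $f_0$ be continuous on $B$, and let $x_0$ be its unique minimizer subject to $F(x)\in C$. The solution $x_0$ is continuously stable for all perturbations of $F$ and all continuous $f$ with $f(\cdot,\sigma_0)=f_0$ if and only if $x_0$ is accessible. If it is not accessible, continuous stability fails already for the constraints (3) and $f=f_0$.*

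**Proof of Theorem 2.** A continuous asymptotically optimal family is a continuous implicit function. Necessity and the last assertion thus follow from Theorem 1.

For sufficiency, take a continuous implicit function $\varphi$ and argue as in [10, Lemma 1]. As $\sigma\to\sigma_0$, all cluster points of feasible points of (1) are feasible for $\sigma_0$. Since $B$ is compact, the lower limit of the optimal value is at least $f_0(x_0)$. The optimal value is also at most $f(\varphi(\sigma),\sigma)$, which tends to $f_0(x_0)$. Hence the optimal value tends to $f_0(x_0)$, and $\varphi$ is asymptotically optimal. Every cluster point of an asymptotically optimal family is then a minimizer for $\sigma_0$, so it equals $x_0$. This proves Theorem 2.

## 5. FINITE-DIMENSIONAL EQUATIONS, λ-TRUNCATIONS, AND 2-REGULARITY

In this section $X=\mathbb R^n$ and $C=\{0\}$, so that $k=m$. We recall the construction of [7, 10]. For a vector $\lambda$ with positive coordinates and $s>0$, write $s^\lambda z=(s^{\lambda_j}z_j)_j$. The *weight* of $\prod_jz_j^{d_j}$ or of $\prod_j|z_j|^{d_j}$, where $d_j\geqslant0$, is $\sum_j\lambda_jd_j$.

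**Definition 4.** Let $G$ be a continuous mapping with values in $\mathbb R^m$ and $G(0)=0$. A polynomial mapping $P$ is a *$\lambda$-truncation* of $G$ at zero if for each $i$ there is $\alpha_i>0$ with the following properties:

1) $P_i\neq0$, and all its monomials have weight $\alpha_i$;

2) near zero, $|G_i-P_i|$ is at most a constant times a finite sum of products $\prod_j|z_j|^{d_j}$ of weights greater than $\alpha_i$.

The truncation is *regular in a direction* $h$ if $h$ is a regular zero of $P$.

We will use the classical special case of Lemma 4 in which the path is constant:

$(*)$ If $h$ is a regular zero of a $C^1$ mapping $P$, then every $H$ sufficiently close to $P$ in $C^1(B_1(h))$ has a zero $z(H)\in B_1(h)$ depending continuously on $H$.

**Theorem 3.** *Let $F$ be real-analytic near $x_0=0\in\mathbb R^n$, with $F(0)=0$ and $C=\{0\}$. Then assertions (a)–(c) of Theorem 1 are equivalent to each of the following:*

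(d) *$x_0$ belongs to the closure of the set of regular zeros of $F$;*

(e) *there is a polynomial substitution*
$$\Psi(t,u)=\gamma(t)+T(t)u,\qquad(t,u)\in\mathbb R\times\mathbb R^n,\quad\gamma(0)=0,\quad\det T(0)\ne0,$$
*such that $F\circ\Psi$ has a $\lambda$-truncation at zero that is regular in some direction.*

*When these assertions hold, the truncation in (e) can be taken to be $(t^{\nu_1}u_1,\dots,t^{\nu_m}u_m)$ with integers $\nu_i\geqslant0$. Moreover, there are then $c,\beta>0$ such that every perturbation has a continuous implicit function satisfying*
$$|\varphi(\sigma)-x_0|\leqslant c\,\|F(\cdot,\sigma)-F\|_1^{\beta}.\tag{13}$$

**Proof of Theorem 3.** Clearly (c) implies (d). We prove that (d) implies (e), and that (e) implies (a) together with (13).

Assume (d). We linearize along an arc, as in Tougeron's implicit function theorem [20]. The set of regular zeros is semianalytic. The curve selection lemma [21] states that a point in the closure of a semianalytic set is the initial point of an analytic arc lying in that set for small $t>0$. Let $\gamma$ be such an arc; if $0$ is regular, take $\gamma\equiv0$. Then $F(\gamma(t))\equiv0$, and $F'(\gamma(t))$ has rank $m$ for small $t>0$.

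We reduce this matrix by analytic column operations, successively for $i=1,\dots,m$. The entries of row $i$ in columns $i,\dots,n$ are not all identically zero, since otherwise the first $i$ rows would be dependent. Choose among them an entry with the least order of vanishing $\nu_i$ at $t=0$, and move it to column $i$. Multiply that column by a nonvanishing analytic function to make the entry $t^{\nu_i}$, and use it to eliminate the entries to its right. We obtain an analytic matrix $T(t)$ with $\det T(0)\ne0$ such that
$$F_i\big(\gamma(t)+T(t)u\big)=t^{\nu_i}u_i+O\Big(\sum_{j<i}|u_j|+|u|^2\Big).\tag{14}$$

Put $q=1+\max_i\nu_i$. Replace $\gamma$ and $T$ by their Taylor polynomials of degree $2mq$. This adds $O(|t|^{2mq+1})$ to (14). Give $t$ the weight $1$, and give $u_j$ the weight $\lambda_j=(2m-\min\{j,m\})q$. The monomial $t^{\nu_i}u_i$ has weight
$$\alpha_i=\nu_i+\lambda_i<\lambda_i+q\leqslant2mq.$$
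For $j<i$, the weight of $u_j$ is at least $\lambda_i+q$. The weights of all $u_j^2$ and of $t^{2mq+1}$ are at least $2mq$. Hence $(t^{\nu_i}u_i)_{i=1}^m$ is a $\lambda$-truncation of $F\circ\Psi$. It is regular in the direction $(t,u)=(1,0)$, which gives (e).

Assume (e). Write $z=(t,u)$, and let $P$ be the truncation, regular in a direction $h$. By Definition 4,
$$s^{-\alpha_i}F_i(\Psi(s^\lambda z))\to P_i(z)\quad\text{as }s\to0.$$
Since $F\circ\Psi$ is analytic, it follows that the Taylor series of $F_i\circ\Psi-P_i$ contains only monomials of weight greater than $\alpha_i$. The convergence therefore holds in $C^1(B_1(h))$.

For a given perturbation, put $\Delta=\|F(\cdot,\sigma)-F\|_1$, $\alpha=\max_i\alpha_i$, and $s=\Delta^{1/(2\alpha)}$. For small $\Delta>0$, define
$$H_\sigma(z)=\big(s^{-\alpha_i}F_i(\Psi(s^\lambda z),\sigma)\big)_{i=1}^m.$$
The perturbation contributes $O(s^{-\alpha}\Delta)=O(\Delta^{1/2})$ in the $C^1$ norm. Thus $H_\sigma\to P$ as $\Delta\to0$, and $H_\sigma$ depends continuously on $\sigma$. Using $(*)$, put $\varphi(\sigma)=\Psi(s^\lambda z(H_\sigma))$ for $\Delta>0$, and $\varphi(\sigma)=0$ for $\Delta=0$. This is a continuous implicit function. It satisfies (13) with $\beta$ equal to the least weight of a variable divided by $2\alpha$. This proves Theorem 3.

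*Remark 1.* If $F$ is its own $\lambda$-truncation, no substitution is needed. A regular zero $h$ gives the path $s^\lambda h$, so (a)–(c) hold exactly when $F$ is regular in some direction. In particular, for a quadratic mapping $Q:\mathbb R^n\to\mathbb R^m$, the equation $Q(x)+Ax+b=0$ has a continuous implicit function if and only if $Q$ has a regular zero.

For general mappings the substitution is essential.

*Example 5.* Let $F(x)=(x_1-x_2)^2-x_2^4$. Its only $\lambda$-truncations are $x_1^2$, $x_2^2$, and $(x_1-x_2)^2$. None has a regular direction, so [10, Theorem 1] does not apply in these coordinates. For $\Psi(t,u)=(t+t^2+u_1,\ t+u_2)$ and $\lambda=(1,3,3)$, the truncation of $F\circ\Psi$ is $2t^2(u_1-u_2)$. It is regular in the direction $(1,0,0)$.

Finally, we determine when the implicit function can satisfy a square-root estimate. Sufficiency in the next theorem belongs to the known theory of 2-regularity [4–6], and we include its short proof for completeness. The new assertion is necessity.

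**Theorem 4.** *Let $F$ be of class $C^2$ near $x_0=0\in\mathbb R^n$, with $F(0)=0$ and $C=\{0\}$. Put $L=F'(0)$ and $Q=F''(0)$. The equation $F(x)+Ax+b=0$ has a continuous implicit function satisfying*
$$|\varphi(A,b)|\leqslant c\big(\|A\|+|b|^{1/2}\big)\tag{15}$$
*for some $c>0$ if and only if there is $h\in\mathbb R^n$ such that*
$$Lh=0,\qquad Q[h,h]\in\operatorname{im}L,\qquad\operatorname{im}L+Q[h,\ker L]=\mathbb R^m.\tag{16}$$

**Proof of Theorem 4.** Assume (15), and choose $a>0$ with $c(1+\sqrt{2a})\leqslant a$. For small $\varepsilon>0$, Proposition 1 applies with $r=a\varepsilon$ and $\mu=2a\varepsilon^2$. It gives points $y_\varepsilon$ such that
$$F(y_\varepsilon)=0,\qquad|y_\varepsilon|\leqslant a\varepsilon,\qquad|F'(y_\varepsilon)^{\top}w|\geqslant\varepsilon|w|\quad\forall w.\tag{17}$$
Along some sequence $\varepsilon\to0$, the vectors $y_\varepsilon/\varepsilon$ converge to a vector $h$. The expansion
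$$0=Ly_\varepsilon+\tfrac12\varepsilon^2Q[h,h]+o(\varepsilon^2)$$
yields the first two relations in (16).

Suppose that the third relation fails. Then some unit vector $w$ is orthogonal to both $\operatorname{im}L$ and $Q[h,\ker L]$. Hence $L^{\top}w=0$ and $Q[h,\cdot]^{\top}w=L^{\top}w'$ for some $w'$. Since $F'(y_\varepsilon)=L+\varepsilon Q[h,\cdot]+o(\varepsilon)$, we obtain
$$F'(y_\varepsilon)^{\top}(w-\varepsilon w')=o(\varepsilon),$$
which contradicts (17).

Conversely, assume (16). Let $\Pi$ be the orthogonal projection onto $(\operatorname{im}L)^\perp$, and put $\Lambda_s=s^{-1}(I-\Pi)+s^{-2}\Pi$. As $s\to0$,
$$\Lambda_sF(sz)\to P(z):=Lz+\tfrac12\Pi Q[z,z]\quad\text{in }C^1(B_1(h)).$$
By (16), $h$ is a regular zero of $P$. For small $(A,b)\ne(0,0)$, put $s=a(\|A\|+|b|^{1/2})$, where $a\geqslant1$. The mapping $z\mapsto\Lambda_s(sAz+b)$ has $C^1$ norm $O(1/a)$. Fix $a$ large enough. Then $(*)$ applies to
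$$H(z)=\Lambda_s\big(F(sz)+sAz+b\big)$$
for all sufficiently small $(A,b)\neq(0,0)$. The function $\varphi(A,b)=s\,z(H)$, with $\varphi(0,0)=0$, is a continuous implicit function satisfying (15). This proves Theorem 4.
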